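# ROUNDED PARTITION INEQUALITIES FOR ODD $k$ NEED LINEAR FORMULATIONS OF EXPONENTIAL SIZE

Claude

*Autonomous unpublished manuscript*

Every $k$-edge connected graph satisfies the rounded partition inequalities $x(\delta(S_1,\dots,S_p))\ge\lceil kp/2\rceil$. For even $k$, as for every right-hand side $ap+b$, additional variables allow one to write such inequalities as a linear program of size $O(n^3)$. We prove that for each fixed odd $k\ge3$, on the complete graph with $n$ nodes, the smallest such program has size $2^{\Theta(n)}$, although the separation problem is polynomial. The lower bound persists if further valid inequalities are allowed, if only one odd value of $p$ near $n/2$ is imposed, and if the gain $1/2$ due to rounding is lowered to any positive constant. We also derive an exponential bound for $k$-node connected subgraphs.

*Key words.* Partition inequalities, extended formulations, nonnegative rank, $k$-connected subgraphs.

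## 1. Introduction.

Let $K_n=(V,E)$ be the complete graph on $n$ nodes. For a partition $P=\{S_1,\dots,S_p\}$ of $V$ into $p\ge2$ nonempty sets, $\delta(P)$ or $\delta(S_1,\dots,S_p)$ is the set of edges that join two different sets. The cut defined by $S$ is $\delta(S)$, and $x(T)$ is the total weight of an edge set $T$.

Baïou, Barahona and Mahjoub (2000) gave a polynomial separation algorithm for the *partition inequalities*

$$x(\delta(S_1,\dots,S_p))\ge ap+b, \tag{1.1}$$

starting from an extended formulation of Jünger and Pulleyblank (1995). Among their applications are the *rounded* partition inequalities of Grötschel et al. (1992),

$$x(\delta(S_1,\dots,S_p))\ge\left\lceil\frac{kp}{2}\right\rceil . \tag{1.2}$$

These hold for every *$k$-edge connected vector*, that is, every integer vector $x\ge0$ whose cuts all have weight at least $k$. For odd $k$ they are not of type (1.1), and Baïou et al. propose to approximate them by omitting the rounding. We ask how much of the rounding can be recovered by a linear program of moderate size.

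An *extended formulation* of a polyhedron $Q\subseteq\mathbb R^E$ is a linear system in variables $(x,y)$ whose projection onto $x$ is $Q$. Its *size* is the number of inequalities, and $\operatorname{xc}(Q)$ is the minimum size. For (1.1), size $O(n^3)$ is always enough. Our main result shows that this does not extend to (1.2), nor to any fixed fraction of the rounding.

**THEOREM 1.3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge3$ and $p$ be odd, with $3\le p<n$. Let $q=\min\{p,n-p\}$ and $0<\varepsilon\le1/2$. Suppose that a polyhedron $Q\subseteq\mathbb R^E$ contains all $k$-edge connected vectors, and that its points satisfy*

$$x(\delta(S_1,\dots,S_p))\ge\frac{kp}{2}+\varepsilon$$

*for all partitions with exactly $p$ sets. Then*

$$\operatorname{xc}(Q)+1\ \ge\ \frac{\varepsilon}{kq}\exp\left(c\,\varepsilon^{13}q\right).$$

For $\varepsilon=0$ the cut inequalities suffice, and flows express them in size $O(n^3)$. For fixed $k$ and $p$ near $n/2$, already $\varepsilon=n^{-1/14}$ rules out polynomial size.

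Let $Q_k$ be the set of vectors $x\ge0$ that satisfy (1.2) for all partitions. The theorem and a simple upper bound give $\operatorname{xc}(Q_k)=2^{\Theta(n)}$ for every fixed odd $k\ge3$. We shall also see that one can separate over $Q_k$ in polynomial time, so the bound does not come from an NP-hard problem.

The closest earlier result is the theorem of Rothvoss (2017) that the matching polytope needs size $2^{\Omega(n)}$. Braun and Pokutta (2015) extended it to odd set inequalities weakened by a fixed fraction of their rounding, and OpenAI (2026) extended it to semidefinite programs. Lower bounds for other polyhedra defined by parity, such as those of joins and odd cuts, are obtained by reduction from matchings; see Cevallos et al. (2018).

We know of no such reduction for (1.2). The difficulty is that a perfect matching has exponentially many tight odd cuts, whereas a $k$-edge connected graph has only polynomially many cuts of weight close to $k$. We therefore construct a new family of graphs and partitions and analyze it directly.

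Several tools are borrowed. Comparing pairs with one, three and many violations is the plan of Rothvoss (2017), and Göös et al. (2018) also treat slacks as counts of parity violations. The conditioning in §6 goes back to Razborov (1992) and Bar-Yossef et al. (2004). Braun and Pokutta (2015) use Pinsker's inequality for the same purpose as we do.

Section 2 recalls the formulations for (1.1). In §3 we give the construction and reduce Theorem 1.3 to one inequality, which is proved in §§4, 5 and 6. Section 7 contains the upper bound and the separation algorithm. In §8 we treat simple graphs, node connectivity and approximate formulations.

## 2. The case of a linear right-hand side.

For comparison, we collect known facts that give size $O(n^3)$ for (1.1) together with $x\ge0$, for all rational $a$ and $b$. This covers (1.2) when $k$ is even.

If $a\le0$ or $b\ge0$, the inequalities with $p=2$ imply the others. They are expressed by $n-1$ flows from a root $r$. In the remaining cases we scale so that $a=1$.

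Let $b\le-1$. The maximum of $y(E)$ over the points $y\le x$ of the forest polytope equals the minimum of $x(\delta(P))+n-p$, with the trivial partition allowed; see Cunningham (1985). So (1.1) holds if and only if some such $y$ has $y(E)\ge n+b$. The forest polytope has a formulation of size $O(n^3)$, due to Martin (1991).

Let $-1<b<0$. We use the following theorem of Frank (1980), for integers $u\ge v\ge0$. A multigraph has an orientation with $u$ arc-disjoint paths from $r$ to each other node, and $v$ arc-disjoint paths back, if and only if $|\delta(P)|\ge u(p-1)+v$ for all partitions. After scaling, this says that (1.1) holds if and only if each $x(e)$ can be divided between the two directions of $e$ so as to allow a flow of value $1$ from $r$ to each other node, and a flow of value $1+b$ back. This again has size $O(n^3)$.

## 3. The case $k$ odd.

From now on $k\ge3$ is odd. A *site* is an ordered tuple $(v_1,\dots,v_5)$ of distinct nodes, and $v_3$ is its *center*. A *configuration* on a node set is a family of disjoint sites that cover it, each carrying one of five labels. The label determines a *type* and a partition of the site.

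| Label | Type | Partition of the site |
|---|---|---|
| A | I | $\{v_1,\dots,v_5\}$ |
| B | I | $\{v_1\},\{v_2\},\{v_3\},\{v_4\},\{v_5\}$ |
| C | II | $\{v_1,v_2\},\{v_3\},\{v_4,v_5\}$ |
| D | II | $\{v_1,\dots,v_5\}$ |
| defect | I | $\{v_1,v_2\},\{v_3\},\{v_4\},\{v_5\}$ |

A configuration $\omega$ gives two objects. Its *layout* $\alpha(\omega)$ is the family of sites with their types, the labels being forgotten. Its *partition* $\beta(\omega)$ consists of the sets in the last column, the sites being forgotten. The layout will define a graph, and the partition will define an inequality.

A configuration has *pattern* $(u,v,t)$ if it has $u$ sites with each of the labels A, B, C, has $v$ sites with label D, and has $t$ defects. The permutations of the nodes act transitively on the configurations with a given pattern.

For a set $X$ of $20m+5$ nodes and $t=2j+1$ with $0\le j\le m$, let $\Omega_t(X)$ be the set of configurations on $X$ with pattern $(m-j,m+j,t)$. We give it the uniform distribution, and list the defects in uniformly random order as $s_1,\dots,s_t$. The labels were chosen so that neither $\alpha$ nor $\beta$ alone reveals $t$.

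**LEMMA 3.1.** *For $\omega\in\Omega_t(X)$, the layout has $2m+1$ sites of type I and $2m$ of type II. The partition has $2m$ sets of size five, $2m+1$ pairs and $6m+3$ singletons. Given $s_1,\dots,s_i$, the distribution of $\alpha(\omega)$ is the same for all $t\ge i$, and so is that of $\beta(\omega)$.*

PROOF. There are $2(m-j)+t$ sites of type I and $(m-j)+(m+j)$ of type II. The numbers of sets of sizes five, two and one are $(m-j)+(m+j)$, $2(m-j)+t$ and $6(m-j)+3t$. This gives the counts.

The conditional distribution is invariant under permutations of the nodes outside $s_1,\dots,s_i$. Hence on these nodes the layout is uniform among those with the remaining counts, and so is the partition. □

We call layouts and partitions of $X$ *admissible* if they have these counts.

Suppose now that $V$ consists of $X$, an odd number $d$ of *outer* nodes, and any number of *spare* nodes. Fix an outer node $o$. Given an admissible layout $\alpha$, we build a multigraph with edge multiplicities $x^\alpha$.

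The *blocks* are the sites of $\alpha$ and the outer nodes, an outer node being its own center. Their number $4m+1+d$ is even. Put them in a cyclic order that depends only on $\alpha$. Let $H$ be the cycle that visits the blocks in this order and traverses each site from $v_1$ to $v_5$. Take $(k-1)/2$ copies of each edge of $H$, and add the following *extra* edges:

- one edge between the centers of each two opposite blocks;
- the edges $v_1v_4$ and $v_2v_5$ in each site of type I;
- the edges $v_1v_2$, $v_1v_4$ and $v_4v_5$ in each site of type II.

Finally, join each spare node to $o$ by $k$ parallel edges. Every node of $X$ has degree $k$ or $k+1$.

Given an admissible partition $\beta$, let $P^\beta$ consist of the sets of $\beta$ and one set for each outer node. The spare nodes go into the set of $o$. The number of sets is $p=10m+4+d$, which is odd.

**LEMMA 3.2.** *Each vector $x^\alpha$ is $k$-edge connected. For $\omega\in\Omega_t(X)$,*

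$$2\,x^{\alpha(\omega)}\big(\delta(P^{\beta(\omega)})\big)=kp+t .$$

PROOF. We may ignore the spare nodes. A cut with at least four edges of $H$ has weight at least $2(k-1)\ge k$. For any other cut $\delta(S)$, both sides are paths of $H$, and we have to find an extra edge in the cut.

Suppose there is none. The centers in $S$ are cyclically consecutive, and with each center $S$ contains the opposite one. So $S$ contains all centers or none, and by complementing we may assume it contains none. Then $S$ lies within the nodes $v_4,v_5$ of one block and $v_1,v_2$ of the next. But in both types, each of $v_1,v_2$ is joined by a path of extra edges to $v_4$ or $v_5$ of the same site, and conversely. This is a contradiction.

Each set of $P^{\beta(\omega)}$ is a path of $H$, so the copies of $H$ contribute $k-1$ to its cut. By the table, exactly one extra edge leaves each set, except that two leave the pair $\{v_1,v_2\}$ of a defect. Adding the $p$ cuts gives $kp+t$. □

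For $0<\varepsilon\le1/2$, define a matrix indexed by the admissible layouts and partitions:

$$M(\alpha,\beta)=2x^\alpha(\delta(P^\beta))-kp-2\varepsilon .$$

It is nonnegative by (1.2). Each of the $d$ outer sets has a cut of weight $k$, and the other cuts add up to at most the sum of the degrees in $X$. Thus

$$0\le M(\alpha,\beta)\le(k+1)(20m+5), \tag{3.3}$$

$$M(\alpha(\omega),\beta(\omega))=t-2\varepsilon\quad\text{for }\omega\in\Omega_t(X). \tag{3.4}$$

A *product function* is a function $f(\alpha,\beta)=\varphi(\alpha)\psi(\beta)$, where $\varphi$ and $\psi$ take values in $[0,1]$. We write $f(\omega)$ for $f(\alpha(\omega),\beta(\omega))$, and $\mu_t(f)$ for its mean over $\Omega_t(X)$. The next lemma is proved in §§4–6.

**LEMMA 3.5.** *Let $L\ge601$ be odd and $m\ge L^3$. Every product function $f$ satisfies*

$$\mu_3(f)\le3\mu_1(f)+\frac{2000}{L}\Big(\mu_1(f)+\mu_3(f)+\frac{\mu_L(f)}{L}\Big)+\exp\Big(-\frac{m}{4L^{13}}\Big).$$

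**LEMMA 3.6.** *Let $L$ be the least odd integer with $L\ge10^4/\varepsilon$, and let $m\ge L^3$. If $M$ is a sum of $N$ nonnegative matrices of rank one, then*

$$N\ge\frac{3\varepsilon}{(k+1)(20m+5)}\exp\Big(\frac{m}{4L^{13}}\Big).$$

PROOF. Write $M=\sum_i w_if_i$, where each $f_i$ is a product function with maximum $1$. By (3.3), $w_i\le(k+1)(20m+5)$. By (3.4), $\sum_iw_i\mu_t(f_i)=t-2\varepsilon$. We apply Lemma 3.5 to each $f_i$ and add with the weights $w_i$. This gives

$$3-2\varepsilon\le3(1-2\varepsilon)+\frac{10^4}{L}+N(k+1)(20m+5)\exp\Big(-\frac{m}{4L^{13}}\Big).$$

Since $10^4/L\le\varepsilon$, the last term is at least $3\varepsilon$. □

PROOF OF THEOREM 1.3. Take $L$ as in Lemma 3.6, so that $L\le2\cdot10^4/\varepsilon$. It is enough to show

$$\operatorname{xc}(Q)+1\ge\frac{\varepsilon}{kq}\exp\Big(\frac{q}{80L^{13}}\Big). \tag{3.7}$$

Let $m=\lfloor(q-5)/10\rfloor$. If $m<L^3$, then $q\le20L^3$ and the right-hand side is less than $1$. So assume $m\ge L^3$. The number $d=p-10m-4$ is odd and positive, and $20m+5+d=p+10m+1\le n$. Hence the construction fits in $V$, and its partitions have exactly $p$ sets.

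We now use the argument of Yannakakis (1991). Take a formulation of $Q$ with $\operatorname{xc}(Q)$ inequalities, and lift each $x^\alpha$ to a solution. The function $2x(\delta(P^\beta))-kp-2\varepsilon$ is nonnegative on all solutions. By Farkas' lemma, on the solution set it equals a nonnegative constant plus a nonnegative combination of the slacks, with coefficients that depend only on $\beta$.

Evaluating at the lifted points writes $M$ as a sum of at most $\operatorname{xc}(Q)+1$ nonnegative matrices of rank one. Since $q\le20m$ and $(k+1)(20m+5)\le3kq$, Lemma 3.6 gives (3.7). □

## 4. Counting defects.

We begin the proof of Lemma 3.5 on a small node set. In this section and the next, $L\ge601$ is odd, $\ell=L^3$, and $W$ is a set of $20\ell+5$ nodes. The means $\mu_t$ refer to $\Omega_t(W)$.

A *rectangle* is a set $R=\mathcal R_\alpha\times\mathcal R_\beta$, where $\mathcal R_\alpha$ consists of admissible layouts and $\mathcal R_\beta$ of admissible partitions. We identify $R$ with its indicator function, and write $\omega\in R$ if $(\alpha(\omega),\beta(\omega))\in R$.

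A *triple* is a set of three disjoint sites. For a triple $\tau$, let $\rho(\tau)$ be the probability that $\omega\in R$, where $\omega\in\Omega_3(W)$ is conditioned on having the defects $\tau$. For a uniform triple we have $\mathbb E\rho(\tau)=\mu_3(R)$, and we define

$$\Delta(R)=\mathbb E\big[\rho(\tau)(1-\rho(\tau))\big].$$

This is small when membership in $R$ is almost determined by the defects.

**LEMMA 4.1.** *Every rectangle satisfies*

$$\mu_3(R)\le\Big(3+\frac{1656}{L}\Big)\mu_1(R)+\frac{192}{L^2}\,\mu_L(R)+L\,\Delta(R).$$

PROOF. Call a triple *good* if $\rho(\tau)\ge1-1/L$. For a site $s$, let $\theta(s)$ be the probability that a uniform triple containing $s$ is good. Call $s$ *heavy* if $\theta(s)\ge L^{-2}$. Call a triple *thin* if it is good and has no heavy site.

Let $\eta$ be the fraction of sites that are heavy, and $\lambda$ the fraction of triples that are thin. Conditioning on one site of the triple shows that $\lambda\le L^{-2}$. A triple that is not good has $\rho\le L\rho(1-\rho)$, so

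$$\mu_3(R)\le3\eta+\lambda+L\,\Delta(R). \tag{4.2}$$

We shall bound $\lambda$ with $\mu_L$, and $\eta$ with $\mu_1$. Both steps use the following remark. Choose at most $15$ distinct nodes uniformly from a set of at least $20\ell$ nodes. They avoid a given set of at most $15$ nodes with probability at least $1-12/\ell$. So conditioning on this multiplies the probability of any event by at most

$$1+24/\ell\le2. \tag{4.3}$$

*Thin triples.* Take $\omega\in\Omega_L(W)$, and let $J$ be the number of thin triples among its defects. Then $\mathbb EJ=\binom L3\lambda\ge L^3\lambda/12$.

Condition on three of the listed defects forming a given thin triple $\tau$. At most $3L$ triples of defects share two or more sites with $\tau$. By (4.3), a triple that shares exactly one site $s$ with $\tau$ is thin with probability at most $2\theta(s)\le2L^{-2}$. A triple that shares none is thin with probability at most $2\lambda\le2L^{-2}$. There are at most $L^3/6$ triples, so the conditional mean of $J$ is at most $4L$. Therefore $\mathbb EJ^2\le4L\,\mathbb EJ$.

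Under the same conditioning, Lemma 3.1 shows that each of $\alpha(\omega)$ and $\beta(\omega)$ has the distribution it has in $\Omega_3(W)$ given $\tau$. Since $\tau$ is good, each misses its side of $R$ with probability at most $1/L$. Hence $\mathbb E[J\,1_R]\ge(1-2/L)\mathbb EJ\ge\mathbb EJ/2$. By the Cauchy–Schwarz inequality,

$$\tfrac14(\mathbb EJ)^2\le\mu_L(R)\,\mathbb EJ^2\le4L\,\mu_L(R)\,\mathbb EJ .$$

Thus $\mathbb EJ\le16L\mu_L(R)$, and

$$\lambda\le192\,\mu_L(R)/L^2. \tag{4.4}$$

*Heavy sites.* Fix a heavy site $s$ and put $\theta=\theta(s)$. Take $\omega\in\Omega_3(W)$ conditioned on $s_1=s$. Let $\gamma$ stand for either $\alpha$ or $\beta$, and define

$$Y=\Pr\big[\{s,s_2,s_3\}\text{ is good}\mid\gamma(\omega)\big].$$

Then $\mathbb EY=\theta$. Draw a second pair $(s_2',s_3')$ from the distribution of $(s_2,s_3)$ given $\gamma(\omega)$, conditionally independently of the first. Then $\mathbb EY^2$ is the probability that both pairs form good triples with $s$.

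Given $\gamma(\omega)$, each node lies in $s_2'$ or $s_3'$ with probability at most $1/\ell$. This follows by symmetry. For $\gamma=\alpha$, these sites are two of the $2\ell$ sites of type I other than $s$. For $\gamma=\beta$, they consist of two of the $2\ell$ pairs and six of the $6\ell$ singletons outside $s$. So the probability that the first triple is good and the two pairs have a common node is at most $10\theta/\ell$.

The joint distribution of the four sites is invariant under permutations of the nodes outside $s$. So, given $(s_2,s_3)$ and given that there is no common node, $(s_2',s_3')$ is a uniform pair of disjoint sites avoiding $s,s_2,s_3$. By (4.3),

$$\mathbb EY^2\le\frac{10\theta}{\ell}+\Big(1+\frac{24}{\ell}\Big)\theta^2 .$$

The variance of $Y$ is therefore at most $34\theta/\ell$. Chebyshev's inequality gives $\Pr[Y<\theta/2]\le136/(\theta\ell)\le136/L$.

Let $F$ be the event $\gamma(\omega)\notin\mathcal R_\gamma$. It is determined by $\gamma(\omega)$, so

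$$\mathbb E[Y1_F]=\Pr\big[\{s,s_2,s_3\}\text{ is good, and }F\big]\le\theta/L.$$

Hence $\Pr[F]\le136/L+(2/\theta)\,\mathbb E[Y1_F]\le138/L$.

By Lemma 3.1, the same bound holds in $\Omega_1(W)$ given that the defect is $s$. Using it for both choices of $\gamma$, we obtain $\mu_1(R)\ge(1-276/L)\eta$. Since $L\ge601$,

$$\eta\le(1+552/L)\,\mu_1(R). \tag{4.5}$$

The lemma follows from (4.2), (4.4) and (4.5). □

## 5. Exchanging nodes.

Next we bound $\Delta$ by the effect of changing only the partition or only the layout. For $\gamma\in\{\alpha,\beta\}$ and a function $f$ on $\Omega_3(W)$, define

$$\partial_\gamma(f)=\mathbb E\,|f(\omega)-f(\omega')|.$$

Here $\omega$ is uniform, and $\omega'$ is uniform among the configurations in $\Omega_3(W)$ that have the same defects as $\omega$ and satisfy $\gamma(\omega')=\gamma(\omega)$. We use the standard path argument for symmetric graphs, cf. Babai and Szegedy (1992).

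**LEMMA 5.1.** *Every rectangle satisfies $\Delta(R)\le180\,\ell\,\big(\partial_\alpha(R)+\partial_\beta(R)\big)$.*

PROOF. Fix the triple $\tau$ of defects, and let $U$ be the set of the other $20\ell-10$ nodes. Fix a configuration $\omega_0$ on $U$ with pattern $(\ell-1,\ell+1,0)$. Let $G_\alpha$ and $G_\beta$ be the groups of permutations of $U$ that preserve $\alpha(\omega_0)$ and $\beta(\omega_0)$, respectively. Call their elements *moves*.

We claim that every transposition is a product of at most nine moves. Take two sites of $\omega_0$. The group $G_\alpha$ permutes the sites of each type arbitrarily, so one of its elements carries our two sites to sites with labels in $\{\mathrm A,\mathrm D\}$. There $G_\beta$ permutes the nodes within each site arbitrarily. By conjugation, any permutation that acts only within each of our two sites is a product of three moves.

Another element of $G_\alpha$ carries our sites to sites with labels in $\{\mathrm B,\mathrm C\}$. Their centers are singletons, and $G_\beta$ contains their transposition. So the transposition of our two centers is also a product of three moves. Conjugating it by permutations within the two sites gives every transposition between them. This proves the claim. Hence every permutation of $U$ is a product of at most $180\ell$ moves.

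For a permutation $\pi$, let $u(\pi)$ be the indicator of $\tau\cup\pi\omega_0\in R$. Take $\pi$ uniform and, independently, $h'$ uniform in $G_\gamma$. Put $D_\gamma=\mathbb E|u(\pi)-u(\pi h')|$. By transitivity, $D_\gamma$ is the mean that defines $\partial_\gamma(R)$, conditioned on $\tau$.

For a fixed $h\in G_\gamma$, the pairs $(\pi,\pi h')$ and $(\pi h',\pi h)$ have the same distribution. So $\mathbb E|u(\pi)-u(\pi h)|\le2D_\gamma$. Writing an arbitrary permutation $\sigma$ as a product of moves and using the triangle inequality, we get

$$\mathbb E|u(\pi)-u(\pi\sigma)|\le360\,\ell\,(D_\alpha+D_\beta).$$

The average of the left-hand side over $\sigma$ is $2\rho(\tau)(1-\rho(\tau))$. Averaging over $\tau$ completes the proof. □

**LEMMA 5.2.** *Every product function on $W$ satisfies*

$$\mu_3(f)\le\Big(3+\frac{1656}{L}\Big)\mu_1(f)+\frac{192}{L^2}\,\mu_L(f)+180L^4\big(\partial_\alpha(f)+\partial_\beta(f)\big).$$

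PROOF. For rectangles this follows from Lemmas 4.1 and 5.1. In general, $f=\varphi\psi$ is the integral over $(y,z)\in[0,1]^2$ of the rectangles $R_{yz}=\{\varphi>y\}\times\{\psi>z\}$. Moreover

$$|f(\alpha,\beta)-f(\alpha,\beta')|=\varphi(\alpha)\,|\psi(\beta)-\psi(\beta')|=\iint|R_{yz}(\alpha,\beta)-R_{yz}(\alpha,\beta')|\,dy\,dz,$$

and similarly when $\beta$ is kept fixed. So every term of the inequality for $f$ is the integral of the same term for $R_{yz}$. □

## 6. The entropy argument.

Now we prove Lemma 3.5. Let $|X|=20m+5$ with $m\ge\ell=L^3$, and let $f=\varphi\psi$ be a product function on $X$. Put $\mu=\mu_3(f)$. We may assume that

$$\ln(1/\mu)\le\frac{m}{4L^{13}}, \tag{6.1}$$

since otherwise the last term in Lemma 3.5 already exceeds $\mu$. Let $g=\lfloor(m-\ell)/(2\ell+2)\rfloor$. Then $g+1\ge m/(4\ell)$.

Choose uniformly at random disjoint subsets $W,U_1,\dots,U_{2g}$ of $X$, with $|W|=20\ell+5$ and $|U_i|=20\ell-10$. For $t\in\{1,3,L\}$, choose independently and uniformly

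- a configuration $\omega_W\in\Omega_t(W)$;
- a configuration $\omega_i$ with pattern $(\ell-1,\ell+1,0)$ on each $U_i$;
- a configuration $\omega_*$ with pattern $\big(m-\ell-2g(\ell-1),\ m-\ell-2g(\ell+1),\ 0\big)$ on the other nodes.

Their union $\omega$ belongs to $\Omega_t(X)$, and by symmetry it is uniform. Define

$$\Phi=\big(W,U_1,\dots,U_{2g},\ \omega_*,\ \alpha(\omega_1),\dots,\alpha(\omega_g),\ \beta(\omega_{g+1}),\dots,\beta(\omega_{2g})\big),$$

$$f_\Phi(\omega_W)=\mathbb E[f(\omega)\mid\Phi,\omega_W].$$

The distribution of $\Phi$ does not depend on $t$. Given $\Phi$, the layout $\alpha(\omega)$ depends only on $\alpha(\omega_W)$ and $\omega_{g+1},\dots,\omega_{2g}$. The partition $\beta(\omega)$ depends only on $\beta(\omega_W)$ and $\omega_1,\dots,\omega_g$. The configurations $\omega_i$ remain independent. Hence $f_\Phi$ is a product function on $W$, the same for all three values of $t$, and

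$$\mathbb E\,\mu_t(f_\Phi)=\mu_t(f). \tag{6.2}$$

**LEMMA 6.3.** *For $\gamma\in\{\alpha,\beta\}$,*

$$\mathbb E\,\partial_\gamma(f_\Phi)\le2\mu\sqrt{\frac{2\ln(1/\mu)}{g+1}} .$$

PROOF. We treat $\gamma=\alpha$. The other case is the same, with the indices $g+1,\dots,2g$ in place of $1,\dots,g$. The facts about relative entropy that we use are in Cover and Thomas (2006).

Let $t=3$. Then $\omega_W$ consists of a triple $\tau$ of defects and a uniform configuration $\omega_0$, with pattern $(\ell-1,\ell+1,0)$, on the rest $U_0$ of $W$. Put $Z=(\Phi,\tau,\alpha(\omega_0))$. Given $Z$, the configurations $\omega_0,\dots,\omega_g$ are independent.

The indices $0,\dots,g$ play symmetric roles. The pairs $(U_i,\omega_i)$ with these indices are exchangeable, permuting them does not change $\omega$, and for each of them $Z$ records exactly $U_i$ and $\alpha(\omega_i)$.

Let $\mathcal E$ be an event that has probability $f(\omega)$ given all these choices, so that $\Pr[\mathcal E]=\mu$. Let $I_i(Z)$ be the relative entropy of the distribution of $\omega_i$ given $Z$ and $\mathcal E$, with respect to its distribution given $Z$.

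Conditioning on $\mathcal E$ multiplies probabilities by at most $1/\Pr[\mathcal E\mid Z]$, and relative entropy with respect to a product distribution is superadditive. Therefore

$$\sum_{i=0}^gI_i(Z)\le\ln\frac1{\Pr[\mathcal E\mid Z]} .$$

By Jensen's inequality, the mean of the right-hand side given $\mathcal E$ is at most $\ln(1/\mu)$. By symmetry, $\mathbb E[I_0(Z)\mid\mathcal E]\le\ln(1/\mu)/(g+1)$.

Pinsker's inequality bounds the $\ell_1$-distance between the two distributions of $\omega_0$ by $\sqrt{2I_0(Z)}$. By Bayes' rule, the mean of this distance given $\mathcal E$, multiplied by $\mu$, is the left-hand side below. Using Jensen's inequality again, we obtain

$$\mathbb E\,\big|\Pr[\mathcal E\mid Z,\omega_0]-\Pr[\mathcal E\mid Z]\big|\le\mu\sqrt{\frac{2\ln(1/\mu)}{g+1}} .$$

Finally, $\Pr[\mathcal E\mid Z,\omega_0]=f_\Phi(\omega_W)$, and the pair that defines $\partial_\alpha$ is obtained by drawing $\omega_0$ twice, independently given $Z$. The triangle inequality gives the lemma. □

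By (6.1) and $g+1\ge m/(4L^3)$, we have $\ln(1/\mu)/(g+1)\le L^{-10}$. Thus

$$180L^4\,\mathbb E\big[\partial_\alpha(f_\Phi)+\partial_\beta(f_\Phi)\big]\le\frac{720\sqrt2}{L}\,\mu\le\frac{2000}{L}\,\mu_3(f).$$

We apply Lemma 5.2 to $f_\Phi$, average over $\Phi$, and use (6.2). This proves Lemma 3.5 and completes the proof of Theorem 1.3.

## 7. Related problems.

Here we show that the exponent has the right order, and that separation over $Q_k$ is polynomial. Both arguments use standard tools, and we include them only to put the lower bound in context.

The case $p=2$ of (1.2) says that the *excess* $e(S)=x(\delta(S))-k$ is nonnegative for $\emptyset\ne S\ne V$. This implies (1.2) for even $p$. For odd $p$, (1.2) reads

$$e(S_1)+\dots+e(S_p)\ge1. \tag{7.1}$$

**PROPOSITION 7.2.** *For each fixed odd $k\ge3$, $\operatorname{xc}(Q_k)=2^{\Theta(n)}$.*

PROOF. For the lower bound, apply Theorem 1.3 with $\varepsilon=1/2$ and an odd $p$ nearest to $n/2$.

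For the upper bound, impose $x\ge0$ and the cut inequalities. Add variables $y(S,i)$ for $S\subseteq V$ and $i\in\{0,1\}$, with $y(\emptyset,0)=0$, $y(V,1)\ge1$, and

$$y(S\cup T,1-i)\le y(S,i)+e(T)\quad\text{for }S\cap T=\emptyset,\ \emptyset\ne T\ne V.$$

These are the constraints for a potential in an acyclic digraph. Its paths from $(\emptyset,0)$ to $(V,1)$ are the ordered partitions with odd $p\ge3$. So $y$ exists if and only if (7.1) holds for all of them. The size is $O(3^n)$. □

The next proof uses trees from a packing in the manner of Karger (2000) and Gupta et al. (2018).

**PROPOSITION 7.3.** *For odd $k\ge3$, the separation problem for $Q_k$ can be solved in polynomial time.*

PROOF. First test $x\ge0$ and the cut inequalities, and suppose they hold. List all sets $S$ with $e(S)<1$. Their cuts have weight less than $4/3$ times the minimum. Cuts within a fixed factor of a positive minimum can be listed in polynomial time; see Nagamochi et al. (1997).

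The vector $2x/k$ satisfies (1.1) with $a=1$ and $b=-1$, so it dominates a convex combination of spanning trees. Such a combination can be found in polynomial time; see Grötschel et al. (1988).

Suppose that $P$ violates (7.1). Then all its sets are listed, and $(2/k)\,x(\delta(P))<p+1$. So some tree of the combination has at most $p$ edges in $\delta(P)$. If it has $p-1$, every set of $P$ induces a subtree. If it has $p$, exactly one set induces two components. Join these by an edge, and delete an edge of $\delta(P)$ from the resulting cycle. In the new tree every set of $P$ induces a subtree.

We therefore try each tree of the combination, and each tree obtained from one of them by a single exchange. Root the tree. For each node $v$ and each parity, compute the least total excess of a partition of the descendants of $v$, including $v$, into a number of listed subtrees with that parity. To do so, try each listed subtree whose highest node is $v$. The remaining descendants form complete rooted subtrees whose values are known, and we combine them one at a time, keeping track of the parity. A violated inequality exists if and only if, for one of the trees, the odd value at the root is less than $1$. □

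## 8. Applications of the lower bound.

The graphs of §3 have parallel edges. In network design one often imposes $x\le1$, or asks for node connectivity. The bound survives both restrictions.

**COROLLARY 8.1.** *Fix an odd $k\ge3$. If a polyhedron $Q\subseteq\mathbb R^E$ satisfies (1.2) and contains the incidence vectors of all $k$-node connected spanning subgraphs of $K_n$, then $\operatorname{xc}(Q)\ge2^{\Omega(n)}$.*

PROOF. Take the largest $m$ with $(k+1)(20m+6)\le n$, and use the construction of §3 with $d=1$ and no spare nodes. Divide $V$ into $20m+6$ groups of at least $k+1$ nodes, one group for each node of the construction.

Given $\alpha$, put a complete graph on each group. Replace each edge of $x^\alpha$, counted with multiplicity, by an edge between the two corresponding groups. The degrees of $x^\alpha$ are at most $k+1$, so these edges can be chosen to form a matching.

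Deleting at most $k-1$ nodes leaves every group nonempty and connected, and destroys at most $k-1$ edges between groups. By Lemma 3.2 the graph remains connected, so it is $k$-node connected.

Each $P^\beta$ gives a partition of $V$ into unions of groups, and the weights of the multicuts are unchanged. Hence the matrix $M$, with $\varepsilon=1/2$, is the same as before. The factorization in the proof of Theorem 1.3 and Lemma 3.6 give the bound. □

Every $k$-node connected graph is $k$-edge connected. So the corollary applies to (1.2) together with $0\le x\le1$ and any other inequalities that are valid for $k$-edge connected spanning subgraphs.

For $k$-node connectivity, Baïou et al. (2000) also consider the inequalities

$$x(\delta(S_1,\dots,S_p))\ge\left\lceil\frac{(k-|T|)\,p}{2}\right\rceil, \tag{8.2}$$

where $T\subset V$ and $S_1,\dots,S_p$ is a partition of $V\setminus T$. They separate them when $k-|T|$ is positive and even, and in that case §2 gives a compact formulation for each $T$.

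Suppose instead that $k$ is any fixed integer and $k-|T|\ge3$ is odd. Apply the last proof to $V\setminus T$ with connectivity $k-|T|$, and join each node of $T$ to all other nodes. The resulting graphs are $k$-node connected. So any relaxation of the $k$-node connected subgraph polytope of $K_n$ that implies (8.2), even for this one set $T$, needs size $2^{\Omega(n)}$.

Finally, consider approximate formulations. Fix an odd $k\ge3$, let $\zeta>0$, and suppose that $Q_k\subseteq Q$ and $(1+\zeta)Q\subseteq Q_k$. For odd $p$ with $\zeta(kp+1)\le1/2$, the points of $Q$ satisfy

$$x(\delta(S_1,\dots,S_p))\ge\frac{kp+1}{2(1+\zeta)}\ge\frac{kp}{2}+\frac14 .$$

Taking the largest such $p\le n/2$, Theorem 1.3 gives $\operatorname{xc}(Q)\ge2^{\Omega(\min\{n,1/\zeta\})}$ as this minimum grows. Thus $Q_k$ cannot be approximated within a factor $1+\zeta$ by linear programs of size polynomial in $n$ and $1/\zeta$.

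All our lower bounds concern linear programs. We do not know whether they extend to semidefinite programs, as the bound for matchings does.
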